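# On Minimax ℓ₂ Error Bounds for Sparse Regression with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $\ell_2$ estimation in the Gaussian linear model when the coefficient vector lies in an $\ell_q$-ball, $q\in[0,1]$, and nothing is assumed about the design. We determine the minimax risk of every design up to a factor $C\log^3(en)$. It is the largest variance of a random sparse vector under which the response satisfies the Poincaré inequality of pure noise, with the constant doubled. This leads to a randomized restricted eigenvalue condition that is necessary as well as sufficient for a given error, up to logarithmic factors. The result holds for all star-shaped parameter sets, with no convexity. The main step is a decomposition of an arbitrary prior into pieces with dimension-free concentration, such that the relevant piece can be selected from the data.

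*Key words and phrases:* Elastic Net; minimax risk; Poincaré inequality; restricted eigenvalue; sparsity; strong data processing inequality

## 1. Introduction

Most $\ell_2$ error bounds in high-dimensional regression rest on a restricted eigenvalue condition, which asks the design not to shrink any nearly sparse vector too much (Bickel, Ritov and Tsybakov (2009), Negahban et al. (2009)). Strongly correlated predictors violate it. Liu and Jia asked whether the Elastic Net of Zou and Hastie (2005) needs less. Under exact and weak sparsity they improved slightly on the conditions and bounds for the Lasso, and observed that the gain is small. Behind their question lies a more basic one: which condition on the design is actually needed to reach a given $\ell_2$ error?

Answers are known in special situations. Raskutti, Wainwright and Yu (2011) found the minimax rates over $\ell_q$-balls for well-conditioned designs. Pathak and Ma (2024) found the worst rate among designs with a given smallest singular value. Zhang (2013) treated every design up to logarithms, but for prediction loss. Neykov (2022) treated every convex set under direct observation. For indirect observations, Donoho (1994) solved the case of one linear functional on a convex set, and Juditsky and Nemirovski (2020) obtained near-optimal vector estimates for certain families of convex sets. Sparse classes are not convex, and pairwise comparisons of parameters can miss their rates by a polynomial factor (Cai and Low (2004)). To our knowledge, no earlier result characterizes their $\ell_2$ risk on every design. This paper does so up to logarithms.

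We observe

$$Y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\sigma>0$ is known and $X\in\mathbb R^{n\times p}$ is a deterministic matrix of rank $d\ge1$. Put $L=\log(ed)\le\log(en)$. The minimax risk over $K\subset\mathbb R^p$ is

$$\mathcal M(K)=\inf_{\hat\beta}\sup_{\beta^*\in K}E\|\hat\beta-\beta^*\|_2^2 .$$

**Definition 1.** *For $q\in(0,1]$ let $\mathbb B_q(R_q)=\{\beta:\sum_j|\beta_j|^q\le R_q\}$, and let $\mathbb B_0(s)$ consist of the vectors with at most $s$ nonzero entries. A nonempty set $K$ is star-shaped if $tK\subset K$ for all $t\in[0,1]$.*

A restricted eigenvalue measures how long a sparse $\Delta$ can be when $\|X\Delta\|_2\le\sigma$. We let $\Delta$ be random. We impose the constraint only on its mean, and ask that $X\Delta+\epsilon$ fluctuate little more than $\epsilon$ does. For every design and every $q\in(0,1]$, we prove that $\mathcal M(\mathbb B_q(R_q))$ equals

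$$\sup\Big\{E\|\Delta\|_2^2:\ \Delta\in\mathbb B_q(R_q),\ \|XE\Delta\|_2\le\sigma,\ \operatorname{Var}f(X\Delta+\epsilon)\le2\sigma^2E\|\nabla f(X\Delta+\epsilon)\|_2^2\ \ \forall f\Big\}\tag{1.2}$$

up to a power of $L$. A centered form of (1.2) is accurate within $CL^3$ for every star-shaped set, including $\mathbb B_0(s)$.

The proof builds on several earlier ideas. Decompositions of a measure into concentrated or weakly correlated pieces are due to Austin (2018) and Eldan (2020). Our potential function comes from Witsenhausen and Wyner (1975), and its link to strong data processing from Ahlswede and Gács (1976) and Anantharam et al. (2013). The new point is that the piece can be selected from the noisy data. For this we combine an information bound on overfitting, as in Xu and Raginsky (2017), with a transportation argument related to Polyanskiy and Wu (2016). The lower bound for (1.2) joins moment matching (Lepski, Nemirovski and Spokoiny (1999)) with repeated use of the Poincaré inequality, as in Fathi (2021).

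Section 2 gives the decomposition and the error bounds for general parameter sets. Section 3 applies them under exact and weak sparsity and compares them with restricted eigenvalues and the Elastic Net. Section 4 concludes, and the Appendix contains the proofs.

## 2. General Error Bounds

Throughout, $C$ and $c$ are positive absolute constants, and $Z$ is a standard Gaussian vector. Estimators may be randomized. All priors and random parameters have finite support and are independent of the noise. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Tensors carry the Hilbert–Schmidt norm.

### 2.1. Review of known tools

A random vector $Y$ satisfies $\mathrm{PI}(v)$ if $\operatorname{Var}f(Y)\le vE\|\nabla f(Y)\|_2^2$ for all smooth $f$ with $f$ and $\nabla f$ bounded. For finite Gaussian mixtures, truncation extends this to $f$ and $\nabla f$ of polynomial growth. We use the following facts; see Bakry, Gentil and Ledoux (2014) for (T2)–(T4).

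**(T1) Splitting.** An observation $Y\sim N(x,vI)$ yields $m$ independent $N(x,mvI)$ copies, namely $Y+g_i-\bar g$ with $g_i$ independent $N(0,mvI)$.

**(T2) Concentration.** The law $N(x,vI)$ satisfies $\mathrm{PI}(v)$, and under it $\log Ee^{t(f-Ef)}\le vt^2/2$ for 1-Lipschitz $f$. The property $\mathrm{PI}(v)$ is preserved by products and by linear maps of norm at most one.

**(T3) Hermite expansion.** If $f$ is bounded and $F(y)=Ef(y+\sqrt vZ)$, then
$$\sum_{j\ge1}\frac{v^j}{j!}\|\nabla^jF(y)\|^2=\operatorname{Var}f(y+\sqrt vZ).$$

**(T4) Variational formula.** $E_Qf\le\mathrm{KL}(Q\|P)+\log E_Pe^f$, with equality when $dQ\propto e^fdP$.

**(T5) Transportation** (Talagrand (1996)). Any law $Q$ can be coupled with $P=N(x,vI)$ so that the expected squared distance is at most $2v\,\mathrm{KL}(Q\|P)$.

**(T6) Minimax theorem** (Le Cam (1986)). In model (1.1) with loss $\mathbb I[\|\hat\beta-\beta^*\|_2>\delta]$, the minimax risk over $K$ is the supremum of the Bayes risks of finitely supported priors on $K$.

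### 2.2. A decomposition selected from the data

For a prior $\nu$, let $P_\nu$ be the law of $X\theta+\epsilon$ when $\theta\sim\nu$.

**Definition 2.** *A random vector $\Delta$, or its law, is noise-like if $X\Delta+\epsilon$ satisfies $\mathrm{PI}(2\sigma^2)$. A prior $\nu$ is contracting if*

$$\mathrm{KL}(P_\mu\|P_\nu)\le\tfrac12\mathrm{KL}(\mu\|\nu)\quad\text{for all priors }\mu.\tag{2.1}$$

**Lemma 1.** *(a) A contracting prior is noise-like.*

*(b) Let $\theta$ have a contracting law, let $f$ be 1-Lipschitz, and put $F(\theta)=E[f(X\theta+\epsilon)\mid\theta]$. Then $P(|F-EF|>u)\le2e^{-u^2/(2\sigma^2)}$ for $u>0$.*

*(c) Let $\Delta_1,\dots,\Delta_m$ be independent. Suppose the vectors $X\Delta_i$ take values in mutually orthogonal subspaces, each within a set of diameter at most $\sigma/2$. Then $\sum_i\Delta_i$ is noise-like.*

A posterior distribution need not be contracting, since it can have two distant modes that a second observation would tell apart. The next theorem replaces it by a distribution that is contracting and almost calibrated.

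**Theorem 1.** *Let $\eta\in(0,1/2]$, $J=\lceil2\log_2(d/\eta^2)\rceil$ and $T=8J^3$. Let $\theta$ have any prior $\pi$, and observe $Y^*=X\theta+\sigma Z/\sqrt T$. There is a randomized function $\hat\nu$ of $Y^*$, with finitely many values, such that:*

*(a) each value of $\hat\nu$ is a prior on the support of $\pi$ that is contracting at noise level $\sigma$;*

*(b) if $\theta'$ is drawn from $\hat\nu$, then the laws of $(\theta,\hat\nu)$ and $(\theta',\hat\nu)$ are within total variation distance $\eta$.*

### 2.3. General minimax rates

Define

$$\begin{aligned}V(K)&=\sup\{E\|\Delta-E\Delta\|_2^2:\ \Delta\in K\text{ noise-like}\},\\ \Omega(K)&=\sup\{E\|\Delta\|_2^2:\ \Delta\in K\text{ noise-like},\ \|XE\Delta\|_2\le\sigma\}.\end{aligned}\tag{2.2}$$

Both may be infinite. Our main result is the following.

**Theorem 2.** *For every design $X$ and every star-shaped $K\subset\mathbb R^p$,*

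$$\tfrac16V(K)\le\mathcal M(K)\le CL^3\,V(K).\tag{2.3}$$

Sparse classes grow only moderately under addition, and this lets us use the mean of $\Delta$ too. Write $K^{+k}$ for the $k$-fold sum $K+\dots+K$.

**Theorem 3.** *Let $K=-K$ be star-shaped and $k=2\lceil L\rceil+1$. For every design $X$,*

$$\mathcal M(K)\le CL^3\,\Omega(K+K)\qquad\text{and}\qquad\Omega(K)\le CL^5\,\mathcal M(K^{+k}).\tag{2.4}$$

**Remarks:** The constraints in (2.2) involve neither the loss nor a posterior distribution. To get a lower bound from Theorem 3, one needs a noise-like direction whose *mean* is hard to see. No higher moment has to be hidden, and the data may easily distinguish $\Delta$ from $0$. Nonlinear test functions are essential in Definition 2. For $X=I_p$, a uniform draw from $\{\pm\sigma\sqrt p\,e_j\}$ passes all linear tests, although $\mathcal M(\mathbb B_0(1))\le C\sigma^2\log(ep)$.

Theorem 1 also gives a way to prove upper bounds. A *query procedure* chooses 1-Lipschitz functions $f_1,\dots,f_M$ one at a time, each depending on the earlier answers. The answer to $f_i$ is an arbitrary number within $\tau$ of $Ef_i(X\beta^*+\epsilon)$.

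**Proposition 1.** *Let $K$ be star-shaped and $\tau\ge\sigma\sqrt{2\log(20M)}$. Suppose a query procedure returns a point within distance $\delta$ of $\beta^*$, for all $\beta^*\in K$ and all valid answers. Then $\mathcal M(K)\le CL^3\delta^2$.*

Giving each query its own copy of the data would multiply the noise variance by $M$. General methods for adaptive queries also cost a power of $M$ or of the dimension (Bassily et al. (2016)). Here adaptivity costs only $L^3$. Elder (2016) raised the related question of whether adaptivity is costly when the prior is known.

## 3. Convergence Rates under Sparsity Assumption

All the sets $\mathbb B_q(R_q)$ and $\mathbb B_0(s)$ are symmetric and star-shaped. The results below need no column normalization and no relation among $n$, $p$ and the sparsity.

**Convergence rates under exact sparsity assumption**

**Corollary 1.** *For every $X$ and $s$, the bounds (2.3) hold with $K=\mathbb B_0(s)$. Moreover, with $k=2\lceil L\rceil+1$,*

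$$cL^{-5}\,\Omega(\mathbb B_0(\lfloor s/k\rfloor))\le\mathcal M(\mathbb B_0(s))\le CL^3\,\Omega(\mathbb B_0(2s)).\tag{3.1}$$

Every deterministic $\Delta$ is noise-like. Restricting $\Omega(\mathbb B_0(s))$ to these gives $\sigma^2/(n\gamma_s)$, where $\gamma_s$ is the smallest $s$-sparse eigenvalue of $X^TX/n$. The next example shows that random directions cannot be dispensed with.

**Example 1.** Let $u_0,\dots,u_{N+1}$ be orthonormal, with $N=s^2$ and $s$ large. Let $X$ consist of a group of correlated predictors and their common factor:

$$X_0=\sqrt n\,u_0,\qquad X_j=\sqrt{n/2}\,(u_0+u_j),\quad1\le j\le N.$$

Let $X'$ be the same except that $X'_0=X_0+\sqrt{n/s}\,u_{N+1}$. For $\Delta\in\mathbb B_0(2s)$, the Cauchy–Schwarz inequality gives $n\Delta_0^2\le4s\|X\Delta\|_2^2$. Hence

$$\|X\Delta\|_2^2\le\|X'\Delta\|_2^2\le5\|X\Delta\|_2^2\quad\text{for all }\Delta\in\mathbb B_0(2s).\tag{3.2}$$

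Under $X'$ we observe $\beta_0^*$ with variance $s\sigma^2/n$, and every other coefficient with variance $2\sigma^2/n$. Thresholding the latter gives risk at most $C\sigma^2s\log(s)/n$.

Under $X$, take $m=\lfloor s/k\rfloor-1$ disjoint blocks of $s$ indices in $\{1,\dots,N\}$. Independently draw $j_i$ uniformly from block $i$, and put

$$\Delta=\frac{\sigma}{2\sqrt n}\sum_{i=1}^m\big(e_{j_i}-e_0/\sqrt2\big).$$

Then $X\Delta=(\sigma/\sqrt8)\sum_iu_{j_i}$, so $\Delta$ is noise-like by Lemma 1(c). Also $\|XE\Delta\|_2^2=m\sigma^2/(8s)\le\sigma^2$ and $\|\Delta\|_2^2\ge m^2\sigma^2/(8n)$. By (3.1), the minimax risk is at least $c\sigma^2s^2/(nL^7)$. This agrees, up to logarithms, with the known rate for the sum of a sparse vector (Cai and Low (2004), Collier, Comminges and Tsybakov (2017)).

The two risks differ by almost a factor $s$. Yet by (3.2) the designs have, up to constants, the same sparse eigenvalues and the same divergence between each pair of $s$-sparse parameters.

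**Convergence rates under weak sparsity assumption**

**Corollary 2.** *For every $X$, $q\in(0,1]$ and $R_q>0$, the bounds (2.3) hold with $K=\mathbb B_q(R_q)$. Moreover, for constants depending only on $q$,*

$$c_qL^{-5-2/q}\,\Omega(\mathbb B_q(R_q))\le\mathcal M(\mathbb B_q(R_q))\le C_qL^3\,\Omega(\mathbb B_q(R_q)).\tag{3.3}$$

**Remarks:** Along any sequence of designs and sparse classes, $V\to0$ is necessary for uniform mean-square consistency, and $V\log^3n\to0$ is sufficient. The minimax risk is $n^{-\alpha+o(1)}$ if and only if $V=n^{-\alpha+o(1)}$. Neither statement limits the growth of $p$.

We finally return to the Elastic Net. Liu and Jia write the Lasso, the naive Elastic Net and the Elastic Net in the common form

$$\hat\beta\in\underset{\beta}{\operatorname{argmin}}\Big\{\beta^TW\beta-\frac2nY^TX\beta+\lambda\|\beta\|_1\Big\},\qquad W\succeq0,\ \lambda\ge0.\tag{3.4}$$

No choice of $W$ brings this family close to the condition above. The following extends the Lasso example of Pathak and Ma (2024) to all of (3.4), for deterministic tuning.

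**Proposition 2.** *Let $p=n\ge2$, $\sigma=1$, $q\in(0,1]$ and $X=\operatorname{diag}(n^{1/4}/\sqrt8,\sqrt n,\dots,\sqrt n)$. Then $\mathcal M(\mathbb B_q(1))\le C\sqrt{\log(n)/n}$. However, for every $(W,\lambda)$ for which (3.4) is defined, its maximal risk over $\mathbb B_q(1)$ is at least $1/196$.*

## 4. Conclusion

We have characterized the minimax $\ell_2$ risk of sparse regression on every design, for all $q\in[0,1]$, within a factor $C\log^3(en)$. The relevant condition is a restricted eigenvalue condition over random noise-like directions. Deterministic sparse eigenvalues can miss the answer by almost a factor $s$, and the Elastic Net can be inconsistent where a polynomial rate is attainable.

The results are information-theoretic and concern Gaussian noise. The estimator comes from the minimax theorem, and we do not claim that it, $V$ or $\Omega$ can be computed efficiently. We do not know whether the factor $L^3$ in Theorem 2 can be replaced by a constant.

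## Appendix: Proofs

The component of $Y$ orthogonal to the columns of $X$ is independent noise. Removing it changes neither the risks nor the properties in Definition 2. In the proofs of Theorems 1 and 3 we therefore take observations in $\mathbb R^d$.

**Proof of Lemma 1**

Write $Y=X\theta+\epsilon$ and $F(\theta)=E[f(Y)\mid\theta]$. By (T2),

$$\operatorname{Var}f(Y)\le\sigma^2E\|\nabla f(Y)\|_2^2+\operatorname{Var}F(\theta).$$

Thus $\theta$ is noise-like whenever

$$\operatorname{Var}F(\theta)\le\tfrac12\operatorname{Var}f(Y)\quad\text{for all bounded }f.\tag{5.1}$$

Suppose the law $\nu$ of $\theta$ is contracting, and let $d\mu\propto e^{2F}d\nu$. By (T4) and (2.1),

$$\log Ee^{2F}=2E_\mu F-\mathrm{KL}(\mu\|\nu)\le2\{E_{P_\mu}f-\mathrm{KL}(P_\mu\|P_\nu)\}\le2\log Ee^{f(Y)}.\tag{5.2}$$

Apply this to $tf$, with $f$ bounded and centered, and let $t\to0$. This gives (5.1) and proves (a).

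For (b), center $f$ and put $\Lambda(t)=\log Ee^{tF}$. For $t>0$, (5.2) and (T2) give

$$\frac{\Lambda(2t)}{2t}\le\frac{\Lambda(t)}t+\frac{\sigma^2t}2.$$

Iterating towards zero, where $\Lambda(t)/t\to0$, yields $\Lambda(t)\le\sigma^2t^2/2$. Chernoff's bound for $\pm f$ proves (b).

For (c), suppose first that $X\theta$ ranges over a set of diameter at most $\sigma/2$. By convexity of the $\chi^2$ divergence, $\chi^2(N(X\theta,\sigma^2I)\|P_\nu)\le e^{1/4}-1<1/2$. The Cauchy–Schwarz inequality then gives $(F(\theta)-EF)^2\le\frac12\operatorname{Var}f(Y)$, and hence (5.1). In general, the components of $X\sum_i\Delta_i+\epsilon$ in the given subspaces and in their orthogonal complement are independent. Each satisfies $\mathrm{PI}(2\sigma^2)$, so (T2) applies. ∎

**Proof of Theorem 1**

*Step 1: a potential.* Let $\theta\sim\nu$, a prior on the support of $\pi$. A *label* is a finite-valued random variable $A$ jointly distributed with $\theta$. Let $\nu_A$ be the law of $\theta$ given $A$. Put $Y_v=X\theta+\sqrt vZ$, with $Z$ independent of $(\theta,A)$. For $\kappa\ge0$ and $v>0$ define

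$$D_{\kappa,v}(\nu)=\max_A\{I(A;Y_v)-\kappa I(A;\theta)\}.$$

Let $\phi(\nu)=\kappa H(\theta)-I(\theta;Y_v)$, where $H$ is entropy. The expression in braces equals $E\phi(\nu_A)-\phi(\nu)$. Labels correspond to finite convex decompositions of $\nu$, and $\phi$ is continuous on a simplex. So the maximum is attained, by Carathéodory's theorem.

The potential is nonnegative, and nonincreasing in $\kappa$ and $v$. Refining each $\nu_A$ by an optimal label shows that, for every $A$,

$$D_{\kappa,v}(\nu)\ge I(A;Y_v)-\kappa I(A;\theta)+ED_{\kappa,v}(\nu_A).\tag{5.3}$$

In particular, an optimal $A$ has $D_{\kappa,v}(\nu_A)=0$ almost surely.

If $D_{1/2,\sigma^2}(\nu)=0$, then $\nu$ is contracting. To see this, fix $\mu\ll\nu$ and, for small $t>0$, use the label that gives weight $t$ to $\mu$ and weight $1-t$ to $(\nu-t\mu)/(1-t)$. It has $I(A;\theta)=t\,\mathrm{KL}(\mu\|\nu)+O(t^2)$ and $I(A;Y_{\sigma^2})\ge t\,\mathrm{KL}(P_\mu\|P_\nu)$. Letting $t\to0$ gives (2.1).

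*Step 2: the data can halve the potential.* Let $\kappa<\kappa'$ and $v<v'$, and let $r$ be an integer with

$$r\ge\frac{v}{(v'-v)(\kappa'-\kappa)}.\tag{5.4}$$

Given $\theta$, let $\mathbf Y=(Y^1,\dots,Y^r)$ be independent $N(X\theta,vI)$ vectors. We claim that some finite-valued randomized function $S$ of $\mathbf Y$ satisfies

$$ED_{\kappa',v'}(\nu_S)\le\tfrac12D_{\kappa,v}(\nu).\tag{5.5}$$

Write $D=D_{\kappa,v}(\nu)$ and $D'=D_{\kappa',v'}(\nu)$. If $D'\le D/2$, a constant $S$ works. Assume $D'>D/2$.

Let $A$ attain $D'$, with $A$ and $\mathbf Y$ independent given $\theta$. Draw $S$ from the conditional law of $A$ given $\mathbf Y$, using fresh randomness. Then $S$ depends on $\theta$ only through $\mathbf Y$, and $(S,\mathbf Y)$ has the same law as $(A,\mathbf Y)$. Therefore

$$I(S;\theta)+I(S;\mathbf Y\mid\theta)=I(S;\mathbf Y)=I(A;\mathbf Y)\le I(A;\theta).$$

The $Y^i$ are independent given $\theta$ and play symmetric roles, so $I(S;\mathbf Y\mid\theta)\ge rI(S;Y^1\mid\theta)$. Consequently

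$$I(S;\theta)\le I(A;\theta),\qquad I(S;Y^1\mid\theta)\le I(A;\theta)/r.\tag{5.6}$$

Apply (T5) conditionally on $(\theta,S)$. We obtain a vector $Y^0$, with law $N(X\theta,vI)$ given $(\theta,S)$, such that

$$E\|Y^1-Y^0\|_2^2\le2v\,I(S;Y^1\mid\theta)\le2v\,I(A;\theta)/r.\tag{5.7}$$

Let $\xi\sim N(0,(v'-v)I)$ be independent of everything else. For each value $a$ of positive probability, put

$$g_a(y)=\frac{P(A=a\mid Y_{v'}=y)}{P(A=a)},\qquad h_a(y)=Eg_a(y+\xi).$$

The logarithms of these functions grow at most linearly, so the expectations below are finite. Applying (T4) to two shifts of $\xi$ gives, for all $y^0,y^1$,

$$E\log g_a(y^1+\xi)\le\log h_a(y^0)+\frac{\|y^1-y^0\|_2^2}{2(v'-v)}.\tag{5.8}$$

Since $(S,Y^1)$ and $(A,Y^1)$ have the same law,

$$E\log g_S(Y^1+\xi)=I(A;Y_{v'}).$$

Also $\sum_aP(S=a)h_a(y)=1$ for every $y$. Applying (T4) to the joint law of $(S,Y^0)$ and the product of its marginals gives

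$$E\log h_S(Y^0)\le I(S;Y^0).$$

Now average (5.8) over $(S,Y^0,Y^1)$ and use (5.7) and (5.4):

$$I(A;Y_{v'})\le I(S;Y^0)+(\kappa'-\kappa)I(A;\theta).$$

With (5.6), this gives

$$I(S;Y^0)-\kappa I(S;\theta)\ge I(A;Y_{v'})-\kappa'I(A;\theta)=D'.$$

The triple $(\theta,S,Y^0)$ has the law of $(\theta,S,Y_v)$. So (5.3), applied to $S$, yields

$$ED_{\kappa',v'}(\nu_S)\le ED_{\kappa,v}(\nu_S)\le D-D'\le D/2,$$

which proves (5.5).

*Step 3: iteration.* For $0\le j\le J$ put

$$\kappa_j=\frac j{2J},\qquad v_j=\frac{J+j}{2J}\sigma^2,\qquad D_j=D_{\kappa_j,v_j}.$$

Condition (5.4) holds for consecutive indices with $r=4J^2$. By (T1), split $Y^*$ into $4J^3$ copies of variance $v_0=\sigma^2/2$. Adding noise raises the variance of a copy to any $v_j$.

Let $Y'$ be the first copy. With $h$ denoting differential entropy,

$$I(\theta;Y_{v_0}\mid Y')\le h(Y_{v_0}-Y')-h(\sqrt{v_0}Z)=\tfrac d2\log2.$$

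The function $D_0(\nu)=I(\theta;Y_{v_0})$ is uniformly continuous in $\nu$. Let $S_0$ record the cell containing the posterior given $Y'$, in a fine enough finite partition of the simplex. Then $ED_0(\pi_{S_0})\le d/2$.

Given $S_j$, apply Step 2 to the prior $\pi_{S_j}$ with $r$ unused copies. Let $S_{j+1}$ consist of $S_j$ and the new label. After $J-1$ steps we have used at most $4J^3$ copies. The result $S=S_{J-1}$ is a randomized function of $Y^*$ with

$$ED_{J-1}(\pi_S)\le d\,2^{-J}.$$

*Step 4: exact contraction.* Given $S$, let $A$ attain $D_J(\pi_S)$. By Step 1, each $\pi_{S,A}$ is contracting. Using $A$ as a candidate in $D_{J-1}$ gives

$$ED_{J-1}(\pi_S)\ge ED_J(\pi_S)+\frac{I(A;\theta\mid S)}{2J}.$$

Since $J\ge4$, we have $J\le2^{J/2}$, and so $I(A;\theta\mid S)\le2Jd\,2^{-J}\le2\eta^2$.

Draw $A'$ from the law of $A$ given $S$, with fresh randomness, and set $\hat\nu=\pi_{S,A=a}$ when $A'=a$. This is a randomized function of $Y^*$ and satisfies (a). By Pinsker's inequality, $(\theta,S,A')$ and $(\theta,S,A)$ are within total variation distance $\eta$. The second triple has the law of $(\theta',S,A')$, which proves (b). ∎

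**Proof of Theorem 2**

*Lower bound.* Let $\Delta\in K$ be noise-like. Put $Y=X\Delta+\epsilon$ and $Y'=Y+\sigma Z$. For bounded $f$, let $F(y)=Ef(y+\sigma Z)$. By $\mathrm{PI}(2\sigma^2)$ and (T3),

$$\operatorname{Var}F(Y)\le2E\operatorname{Var}(f(Y')\mid Y)=2\{\operatorname{Var}f(Y')-\operatorname{Var}F(Y)\}.$$

Hence $\operatorname{Var}F(Y)\le\frac23\operatorname{Var}f(Y')$. For $f(Y')=E[\Delta_j\mid Y']$ we get

$$\operatorname{Var}f(Y')=\operatorname{Cov}(\Delta_j,F(Y))\le\big\{\tfrac23\operatorname{Var}\Delta_j\cdot\operatorname{Var}f(Y')\big\}^{1/2}.$$

Thus $\operatorname{Var}f(Y')\le\frac23\operatorname{Var}\Delta_j$. Summing over $j$, the Bayes risk at noise level $\sqrt2\sigma$ is at least $\frac13E\|\Delta-E\Delta\|_2^2$.

For $a\ge1$, an estimator $\hat\beta$ at level $\sigma$ gives the estimator $a\hat\beta(\cdot/a)$ at level $a\sigma$. Since $K/a\subset K$, its maximal risk is larger by a factor of at most $a^2$. Taking $a=\sqrt2$ gives $V(K)/3\le2\mathcal M(K)$.

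*Upper bound.* We need a standard amplification argument; compare Devroye et al. (2016).

**Lemma 2.** *Let $K$ be star-shaped and $T\ge1$. Suppose that at noise level $\sigma/\sqrt T$, every prior on $K$ admits an estimator whose error exceeds $\delta$ with probability at most $1/5$. Then $\mathcal M(K)\le260\,T\delta^2$.*

*Proof.* By (T6), one estimator has error at most $\delta$ with probability at least $3/4$, for every $\beta^*\in K$. For each $m\ge1$, split $Y$ into $m$ copies. Applying the rescaled estimator to them gives $m$ independent estimates, each within $\delta_m=\delta\sqrt{mT}$ of $\beta^*$ with probability at least $3/4$.

Let $G_m$ be the compact set of points within $\delta_m$ of more than half of these estimates. Its diameter is at most $2\delta_m$, and Hoeffding's inequality gives $P(\beta^*\notin G_m)\le e^{-m/8}$. Take the smallest $m$ for which $\bigcap_{l\ge m}G_l$ is nonempty, and output the lexicographically first point of this intersection.

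Let $m_*$ be the smallest $m$ with $\beta^*\in\bigcap_{l\ge m}G_l$. Then $Em_*\le1+\sum_lle^{-l/8}\le65$. Both the output and $\beta^*$ lie in $G_{m_*}$, so the risk is at most $4T\delta^2Em_*$. ∎

Assume $V(K)<\infty$ and fix a prior on $K$. Apply Theorem 1 with $\eta=1/10$, so that $T\le CL^3$, and estimate $\theta$ by the mean of $\hat\nu$. By Lemma 1(a), $\hat\nu$ has variance at most $V(K)$. So a draw $\theta'$ from $\hat\nu$ is farther than $\sqrt{10V(K)}$ from that mean with probability at most $1/10$. By Theorem 1(b), the corresponding probability for $\theta$ is at most $1/5$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3**

Let $\Delta\in K$ be noise-like, and let $\Delta'$ be an independent copy. By (T2), $(\Delta-\Delta')/\sqrt2$ is noise-like. It is centered and lies in $K+K$. Hence $V(K)\le\Omega(K+K)$, and Theorem 2 gives the first inequality.

For the second, rescale $X$ so that $\sigma=1$. Let $\Delta\in K$ be noise-like with $\|XE\Delta\|_2\le1$. Its variance is at most $6\mathcal M(K)\le6\mathcal M(K^{+k})$, so it remains to bound $\|E\Delta\|_2$.

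Write $k=2m+1$. Take independent copies $\Delta_i$, $-m\le i\le m$, and for $\|a\|_2^2\le1/2$ put $\theta_a=\sum_ia_i\Delta_i\in K^{+k}$. We will move $a$ so that $\sum_ia_i$ changes while the law of the data hardly changes.

*Step 1: the path.* Let $h=1/(4k^{3/2})$ and $\zeta=1/(8k)$. Consider the box $|a_i-ih|\le\zeta h$. On it, $|a_i|\le1/(4\sqrt k)$ and $\|a\|_2^2\le1/16$. The Lagrange weights

$$l_i(a)=\prod_{j\ne i}\frac{a_j}{a_j-a_i}$$

satisfy $\sum_il_i(a)P(a_i)=P(0)$ for every polynomial $P$ of degree less than $k$. On the box,

$$\prod_{j\ne0,i}\frac{|a_j|}{|a_j-a_i|}\le\Big(\frac{1+\zeta}{1-2\zeta}\Big)^k\frac{(m!)^2}{(m+i)!\,(m-i)!}\le\sqrt e.$$

For $i\ne0$, the remaining factor $|a_0|/|a_0-a_i|$ is at most $2\zeta$. Therefore

$$\sum_i|l_i(a)|\le\sqrt e\,(1+2\zeta k)<3.$$

The solution of $\dot a_i=l_i(a)$ with $a_i(0)=ih$ thus stays in the box until time $t_*=\zeta h/3=1/(96k^{5/2})$. Taking $P(x)=1$ and $P(x)=x$ shows that $\sum_ia_i(t)=t$ and that $\|a(t)\|_2$ is constant.

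*Step 2: an expansion.* Put $w=X\Delta+Z$. It satisfies $\mathrm{PI}(2)$, so $E\|w-Ew\|_2^2\le2d$. Let $g:\mathbb R^d\to\mathbb R^d$ be smooth, bounded, and have bounded derivatives. There is a unique polynomial map $Q$ of degree less than $k$ with

$$E\nabla^jQ(w)=E\nabla^jg(w),\qquad0\le j<k.$$

It is found by solving from the top degree downwards, and it depends linearly on the right-hand sides. Hence

$$E\langle w,Q(w)\rangle=\sum_{j<k}\Gamma_j(E\nabla^jg(w))$$

for linear functionals $\Gamma_j$ that depend only on the law of $w$. Taking $g$ constant shows that $\Gamma_0(b)=\langle Ew,b\rangle$.

All derivatives of $g-Q$ of order less than $k$ have mean zero. Applying $\mathrm{PI}(2)$ coordinatewise $k$ times gives $E\|(g-Q)(w)\|_2^2\le2^kE\|\nabla^kg(w)\|^2$. Since $(g-Q)(w)$ is centered,

$$\Big|E\langle w,g(w)\rangle-\sum_{j<k}\Gamma_j(E\nabla^jg(w))\Big|\le\sqrt{2d}\;2^{k/2}\sup\|\nabla^kg\|.\tag{5.9}$$

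*Step 3: the law of the data.* Let $w_i$ be independent copies of $w$, and let $v=1-\|a(0)\|_2^2\ge1/2$. Along the path, $X\theta_a+\epsilon$ has the law of $\sum_ia_iw_i+\sqrt vZ$. Fix a measurable $f$ with $|f|\le1$, and put

$$F(y)=Ef(y+\sqrt vZ),\qquad G(a)=EF\Big(\sum_ia_iw_i\Big).$$

By (T3), $\|\nabla^jF\|\le2^{j/2}\sqrt{j!}$. Apply (5.9) to $g(x)=E\nabla F(a_ix+\sum_{i'\ne i}a_{i'}w_{i'})$. This gives $\partial_iG(a)=P_a(a_i)+\rho_i$, where

$$P_a(x)=\sum_{j<k}x^j\,\Gamma_j\Big(E\nabla^{j+1}F\Big(\sum_{i'}a_{i'}w_{i'}\Big)\Big)$$

is the same polynomial for every $i$. Since $(k+1)!\le k^k$ for $k\ge3$,

$$|\rho_i|\le2\sqrt d\,(2|a_i|)^k\sqrt{(k+1)!}\le2^{1-k}\sqrt d\le1.$$

Moreover $|P_a(0)|\le\|Ew\|_2\sup\|\nabla F\|_2\le\sqrt2$. It follows that

$$\Big|\frac d{dt}G(a(t))\Big|=\Big|P_a(0)+\sum_il_i(a)\rho_i\Big|\le5.$$

So the probability of any event for the data changes by at most $5t_*<1/4$ between the priors $\theta_{a(0)}$ and $\theta_{a(t_*)}$.

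*Step 4: conclusion.* These priors have means $0$ and $t_*E\Delta$, and variances at most $V(K)/16$. Suppose an estimator has maximal risk $R$ over $K^{+k}$. Under either prior, its mean squared distance from the prior mean is at most $2R+V(K)/8\le3R$. It is therefore within $2\sqrt{3R}$ of that mean with probability at least $3/4$.

By Step 3 these two events intersect, so $t_*\|E\Delta\|_2\le4\sqrt{3R}$. Hence $\|E\Delta\|_2^2\le Ck^5\mathcal M(K^{+k})$. ∎

**Proof of Proposition 1**

Fix a prior on $K$ and apply Theorem 1 with $\eta=1/10$. Run the procedure, answering each query $f$ by its mean under $P_{\hat\nu}$. If the procedure becomes undefined, output zero.

Given $\hat\nu$, the queries are fixed. By Lemma 1(b) and a union bound, all answers are valid for $\theta'\sim\hat\nu$ except with probability at most $2Me^{-\tau^2/(2\sigma^2)}\le1/10$. They are therefore valid for $\theta$ except with probability at most $1/5$. Now apply Lemma 2. ∎

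**Proof of Corollaries 1–2**

The statements about $V$ are cases of Theorem 2. Theorem 3 gives (3.1), because $\mathbb B_0(s)^{+k}\subset\mathbb B_0(ks)$.

For $K=\mathbb B_q(R_q)$ we have $K^{+k}\subset k^{1/q}K$ and $K+K\subset2^{1/q}K$. Let $a\ge1$. Rescaling the data and adding noise shows that $\mathcal M(aK)\le a^2\mathcal M(K)$. If $\Delta$ is noise-like, then so is $\Delta/a$, by (T2) and the representation

$$X\Delta/a+\epsilon\overset d=a^{-1}(X\Delta+\epsilon)+\sqrt{1-a^{-2}}\,\sigma Z.$$

Hence $\Omega(aK)\le a^2\Omega(K)$. Theorem 3 now gives (3.3). ∎

**Proof of Proposition 2**

Write $b=\sqrt n$ and $a^2=b/8$, so that $X=\operatorname{diag}(a,b,\dots,b)$. For the upper bound, estimate $\beta_1^*$ by $Y_1/a$, which has variance $8/\sqrt n$. Soft thresholding of the other $Y_j/b$ has risk at most $C\sqrt{\log(n)/n}$ over $\mathbb B_1(1)\supset\mathbb B_q(1)$ (Donoho and Johnstone (1994)).

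After rescaling $W$ and $\lambda$, the estimator (3.4) minimizes $\frac12\beta^TW\beta-z^T\beta+\lambda\|\beta\|_1$ with $z=X^TY$. Let $\beta,\beta'$ be solutions for $z,z'$, with corresponding $\ell_1$ subgradients $g,g'$. Then

$$(z-z')^T(\beta-\beta')=(\beta-\beta')^TW(\beta-\beta')+\lambda\sum_j(g_j-g_j')(\beta_j-\beta_j'),\tag{5.10}$$

and every term on the right is nonnegative. Let $\hat\beta(\beta^*)$ denote the estimate under $\beta^*$, using the same noise for all $\beta^*$. Let $\rho^2$ be its maximal risk.

Suppose $\lambda>a^2$. For $\beta^*=\pm e_1$ we have $z-z'=2a^2e_1$, so (5.10) rules out $\hat\beta_1(e_1)>0>\hat\beta_1(-e_1)$. One of the two errors is thus at least $1$, and $\rho^2\ge1/2$.

Now suppose $\lambda\le b/8$ and $\rho\le1/2$. For $j\ge2$ let $u_j=E[\hat\beta(e_j)-\hat\beta(0)]$. Then $\|u_j-e_j\|_2\le2\rho$. By (5.10) and Jensen's inequality, $u_j^TWu_j\le b^2(u_j)_j$. Put

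$$B=\sum_{j\ge2}(u_j)_j\ge n(1-2\rho)/2,\qquad t=b^{-1}\sum_{j\ge2}\epsilon_ju_j.$$

Under $\beta^*=0$,

$$Ez^Tt=B,\qquad Et^TWt\le B,\qquad E\|t\|_1\le n(1+2\rho)/b,\qquad E\|z\|_2^2\le n^2.$$

Comparing the objective at $\hat\beta(0)$ and at $t$ gives

$$n\rho\ge Ez^T\hat\beta(0)\ge E\big[z^Tt-\tfrac12t^TWt-\lambda\|t\|_1\big]\ge\frac{n(1-2\rho)}4-\frac{n(1+2\rho)}8.$$

Therefore $\rho\ge1/14$. ∎

## References

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* **4**, 925-939.

Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* **128**, 1-119.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

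Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. In *Proc. 48th ACM Symposium on Theory of Computing*, 1046-1059.

Bickel, P. J., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705-1732.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* **32**, 552-576.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* **45**, 923-958.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics* **44**, 2695-2725.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* **22**, 238-270.

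Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277-303.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176**, 737-755.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica* **256**, 241-258.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics* **14**, 458-502.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

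Liu, H. and Jia, J. On $\ell_2$ error bounds of the Elastic Net when $p\gg n$. Manuscript, Peking University.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2009). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Advances in Neural Information Processing Systems* **22**, 1348-1356.

Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* **62**, 3992-4002.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976-6994.

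Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587-600.

Witsenhausen, H. S. and Wyner, A. D. (1975). A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inform. Theory* **21**, 493-501.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Advances in Neural Information Processing Systems* **30**.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics* **41**, 2149-2175.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67**, 301-320.
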